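# A Near-Tight Mistake Lower Bound for Second-order Online Active Learning with Arbitrary Parameter Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Second-order Online Active Learning (SOAL) updates a mean and a covariance matrix along each queried instance, using a learning rate $\eta$ and a regularization parameter $\gamma$. Its authors proposed re-adjusting these parameters online. For the full-matrix update on separable streams, we determine up to a polylogarithmic factor the best mistake bound that any such tuning can reach. For margin $\varepsilon$ in $\mathbb R^d$, put $\Xi=\min\{\varepsilon^{-2},\,d^2\ln(2/\varepsilon)\}$, and suppose that $D=\min\{d,1/\varepsilon\}$ exceeds an absolute constant. An adversary that sees the learner's state forces $\Omega(\Xi/\ln^8D)$ mistakes, even if the parameters and queries are chosen from the whole history with unlimited computation. Against a deterministic learner, the stream can be fixed in advance. The Perceptron and the ellipsoid method are special tunings, and the better of them makes $O(\Xi)$ mistakes. Learners not tied to this update need only $O(d\ln(2/\varepsilon))$.

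**Index Terms**—Online Learning, Active Learning, Mistake Bounds, Ellipsoid Method.

## 1 Introduction

An online linear classifier receives an instance $x_t$, predicts $\mathrm{sign}(\mu_t\cdot x_t)$, and may then revise its weight vector $\mu_t$. An active learner also decides whether to pay for the label $y_t$. The SOAL algorithm of Hao et al. [1] keeps a matrix $\Sigma_t$ as well, and revises its state by

$$
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac{x_tx_t^\top}{\gamma},\qquad \mu_{t+1}=\mu_t+\eta\,y_t\Sigma_{t+1}x_t. \tag{1}
$$

The mistake bound in [1] depends on the trajectory of the algorithm, and so does the value of $\eta$ that optimizes it. That paper closes by proposing to adapt $\eta$ and $\gamma$ during the run.

How much can this achieve? On streams with margin $\varepsilon$, one schedule turns (1) into the Perceptron, with at most $\varepsilon^{-2}$ mistakes. Another turns it into the ellipsoid method, with $O(d^2\ln(2/\varepsilon))$ mistakes. The center-of-gravity method makes only $O(d\ln(2/\varepsilon))$. One might hope to approach this last bound with a tuning rule that remembers the whole version space. We show that no rule does.

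Two things make the proof difficult. (1) The learner may remember everything, so we cannot argue that an ellipsoid is a poor summary of the past. (2) With tiny values of $\gamma$, the learner can effectively replace its matrix in about $d$ rounds, so a bad matrix need not stay bad. Our adversary therefore builds its examples so that every such replacement gives it a new, cheap way to move the target.

The contributions are as follows.

- We prove a lower bound for all rules that choose $\eta_t$, $\gamma_t$ and the queries. An adversary that sees the state makes the learner err in every round until it has bought $\Omega(\Xi/\ln^8D)$ labels.
- Together with the two classical schedules, this determines the best mistake bound of update (1) against such adversaries up to a factor $O(\ln^8D)$, for all large $d$ and $1/\varepsilon$.
- For $\varepsilon\le1/d$, it shows that the form of the update alone costs a factor $\Omega(d/\ln^8d)$.

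## 2 Related Work

Three lines of work are relevant: online learning, active learning, and lower bounds for restricted algorithms.

### 2.1 Online Learning

With suitable $\eta_t$ and $\gamma_t$, update (1) gives the Perceptron [2], the second-order Perceptron [3], the full-matrix versions of CW [4], AROW [5] and SCW [6], and the ellipsoid learners of [7]. Scalar rescalings of $\Sigma_t$ can be absorbed into the two parameters.

In optimization, the analogous family is Shor's space dilation along the subgradient [8], which contains the ellipsoid method [9]. Rodomanov and Nesterov [10] chose the coefficients of such a scheme to combine the strengths of the subgradient and ellipsoid methods. Maass and Turán [11] showed how to turn cutting-plane methods into online learners.

### 2.2 Active Learning

Cesa-Bianchi et al. [12] proved mistake bounds for randomized margin-based queries with first-order and second-order Perceptrons. SOAL [1] adds a variance term to the query rule. Our lower bound allows any query rule.

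### 2.3 Lower Bounds

Lower bounds that hold for all learners cannot exceed $O(d\ln(2/\varepsilon))$. We know of no larger published bound for the whole family (1). Larger bounds are known for convex optimization and feasibility with subquadratic memory [13], [14], [15]. They do not apply here, since our learners have unlimited memory.

We borrow three ideas. Slowing a method with unexplored orthogonal components goes back to the resisting oracles of Nemirovski and Yudin [9]. Nested periods at several depths appear in Blanchard's construction [14]. Our index classes come from standard pairwise independent hashing [16].

## 3 A Lower Bound for Tuned SOAL

The adversary has to decide how to choose each example and when to move its target. We state the model and then treat the two decisions in turn.

### 3.1 Problem Formulation

A stream has *margin* $\varepsilon\in(0,1]$ if $\|x_t\|\le1$ and some unit vector $u$ satisfies $y_t\,u\cdot x_t\ge\varepsilon$ for all $t$.

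A *tuned learner* starts from $\mu_1=0$ and $\Sigma_1=I$. It predicts $\mathrm{sign}(\mu_t\cdot x_t)$, with a fixed convention at zero, and decides whether to query. Without a query, $\mu_t$ and $\Sigma_t$ are unchanged. After a query, it applies (1) with any $\eta_t\in\mathbb R$ and $\gamma_t\in(0,\infty]$. Its choices may depend on $d$, $\varepsilon$, everything it has seen, and random bits.

The adversary sees the state $(\mu_t,\Sigma_t)$. We drop time indices and write $A=\Sigma^{-1}$ and $\|u\|_A^2=u^\top Au$.

In one *step*, the adversary picks $g\ne0$ with $g\cdot\mu<0$, or any $g\neq0$ if $\mu=0$. It presents a misclassified example with $yx=g/\|g\|$ and repeats it until it is queried. By the Sherman–Morrison formula, the response has the form

$$
\mu\leftarrow\mu+\alpha\Sigma g,\qquad A\leftarrow A+\beta gg^\top,\qquad \alpha\in\mathbb R,\ \beta\ge0, \tag{2}
$$

where $\Sigma$ is the matrix before the step.

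### 3.2 The Adversary

Fix an integer $L\ge2$. Let $M$ be the least prime with $M\ge2^{31}L^5$, and set

$$
\Lambda=64L^2,\quad K=64\Lambda,\quad n=2^LMK,\quad m=\frac n{8L},\quad r_l=2^lM\quad(1\le l\le L).
$$

**Indices.** There are $n$ indices $j=(\sigma,j',j'')\in\{0,1\}^L\times\mathbb Z_M\times\{1,\dots,K\}$. For each *level* $l$, put

$$
\pi_l(j)=(\sigma_1,\dots,\sigma_l,\ j'+lj''\bmod M).
$$

The fibres of $\pi_l$ are the *level-$l$ classes*. There are $r_l$ of them, each of size $n/r_l$. For $l<k$, the values $\pi_l(j)$ and $\pi_k(j)$ determine $j'$, $j''$ and $k$ bits of $\sigma$. Hence

$$
\text{a level-}l\text{ class and a level-}k\text{ class share at most } n/(Kr_k)\text{ indices.} \tag{3}
$$

**Coordinates.** We write vectors as $u=(u_0,u^s,u^z)$, where $u_0$ is a scalar.

- The *signal part* $u^s$ has, for each level $l$, $2^{L-l}$ *groups* of $r_l$ coordinates. The coordinates of a group are named by the values of $\pi_l$.
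- The *decoy part* $u^z$ has one three-dimensional *block* for each index.

This uses $1+Lr_L+3n\le4n+1$ coordinates. Any others are never touched, and we ignore them.

The provisional target is $(1,c,0)$, initially with $c=0$. Put $w(u)=u^s-u_0c$. Each group is *fresh*, *open* or *closed*. During every step exactly one group per level is open, and the single level-$L$ group is always open. For signal vectors define

$$
\|w\|_*=\max_{\text{groups }I}\frac{\|w_I\|_1}{\kappa_I},
$$

where a level-$l$ group has $\kappa_I=r_l/64$ if it is closed and $\kappa_I=2r_l$ otherwise.

#### 3.2.1 How to Choose an Example

Every step uses one index. The *weight* $W_j$ is $1$ plus the sum of the coefficients $\beta$ over all steps with index $j$. Let $\theta$ be the $(m+1)$-st smallest weight. It never decreases.

Let $f_j$ be the signal vector with a $1$ at coordinate $\pi_l(j)$ of the open level-$l$ group, for each $l$, and zeros elsewhere. At scale $\delta>0$, a vector $g$ is *admissible with index $j$* if $W_j\le\theta$ and

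$$
g\cdot u=(f_j+h)\cdot w(u)+(a+\nu)\cdot u^z+\Lambda\delta u_0\quad\text{for all }u, \tag{4}
$$

where $a$ is a unit vector in block $j$, and

$$
|h\cdot w|\le\tfrac32\Lambda\|w\|_*\ \text{ for all }w,\qquad \|\nu\|\le\frac1{4\sqrt n}. \tag{5}
$$

We always have $\|w\|_*\le64\|w\|/\sqrt M$ and $\|w\|_*\le64\|w\|_1/M$. So (5) implies

$$
\|h\|\le1,\qquad\|h\|_\infty\le1/8. \tag{6}
$$

The decoy $a$ wastes most of the learner's move. The corrections $h$ and $\nu$ make the example a narrow mistake. The pattern $f_j$ makes the learner enlarge $A$ in directions where the target can still move. Since $f_j$ is nonnegative, such moves can be long without contradicting earlier labels.

#### 3.2.2 When to Move the Target

The run is divided into *epochs* of $N_0=2^{L-2}n$ steps. Each epoch is divided into *phases*, and each phase has a level.

For $l<L$, let $S_l$ be the set of indices whose weight has at least doubled since the open level-$l$ group was opened. Call such a level *ripe* if

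$$
|S_l|\ge n-2m(L-l).
$$

Let $S_L$ contain all indices. Algorithm 1 gives the strategy, using choices supplied by Lemmas 2 and 3 in the Appendix.

**Algorithm 1** The adversary.

**Input:** the number $E$ of epochs. For $e=1,\dots,E$, do the following, and end the epoch as soon as it has had $N_0$ steps.

1. Set $\delta=n^{-e}$, make all groups below level $L$ fresh, and set $l=L$.
2. Begin a phase of level $l$. Let $\varphi$ be the $m$-th largest weight in $S_l$, and let $I$ be the open level-$l$ group.
3. At each level $k\le\min\{l,L-1\}$, close the open group, if there is one, and open a fresh group.
4. Following Lemma 3, keep $c$ or increase one of its coordinates in $I$. The increase is $\delta r_l$ if $l<L$, and $128L\delta r_L$ if $l=L$.
5. Make steps with the vectors of Lemma 2 until $\theta>2\varphi$ or the phase has had $2^ln$ steps.
6. Let $l$ be the least ripe level and return to line 2.

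**Remark:** A learner that raises the weights quickly makes the low levels ripe again, and their groups are small. A learner that does not must sit through long phases. In both cases the adversary gains about $n$ steps per signal coordinate used, up to logarithmic factors.

### 3.3 Theoretical Analysis

Recall that $\Xi=\min\{\varepsilon^{-2},d^2\ln(2/\varepsilon)\}$ and $D=\min\{d,1/\varepsilon\}$.

**Theorem 1.** *There are absolute constants $c_0>0$ and $D_0$ such that the following holds whenever $D\ge D_0$. Against every tuned learner, an adversary that sees the state can produce a stream in $\mathbb R^d$ with margin $\varepsilon$ on which the learner errs in every round until it has queried at least*

$$
c_0\,\frac{\Xi}{\ln^8D}
$$

*labels. In particular, the learner makes at least this many mistakes. In these rounds, $y_t\,\mu_t\cdot x_t<0$ whenever $\mu_t\ne0$.*

**Remark:** First, the statement holds for every outcome of the learner's random bits. A deterministic learner can be simulated in advance, which gives a fixed stream.

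Second, some comparator of norm $1/\varepsilon$ has zero hinge loss on this stream. Consider any sharpening of [1, Theorem 1] that holds against such adversaries. Whatever the tuning, its terms other than the comparator's loss must total at least $c_0\Xi/\ln^8D$ here.

Third, the constants are large and have not been optimized. The theorem concerns worst-case rates and says nothing about the datasets in [1].

## 4 Nearly Optimal Parameter Schedules

The following upper bounds are classical [2], [9], [11]. We include the short proof to exhibit the schedules in the form (1).

**Proposition 1.** *Given $d$ and $\varepsilon$, some deterministic tuned learner that queries every label makes at most $8\Xi$ mistakes on every stream with margin $\varepsilon$. Some linear learner not restricted to (1) makes at most $3d\ln(2/\varepsilon)$.*

*Proof.* All three learners below update only on mistakes. The choice $\eta=1$, $\gamma=\infty$ is the Perceptron, which makes at most $\varepsilon^{-2}$ mistakes [2].

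Let $B$ be the ball of radius $\varepsilon$ around the unit separator. Every $u\in B$ has $\|u\|\le2$ and $y_t\,u\cdot x_t\ge0$. After $k$ earlier mistakes, put $v=x^\top\Sigma x$ and use

$$
R_k=2\Big(1+\frac1{4d^2}\Big)^{k/2},\qquad\gamma=dv,\qquad\eta=\frac{R_k}{2d\sqrt v}.
$$

Suppose $u\in B$ and $\|u-\mu\|_A\le R_k$. Then $s=yx\cdot(u-\mu)$ lies in $[0,R_k\sqrt v]$. The update increases $\|u-\mu\|_A^2$ by at most

$$
s^2/\gamma-2\eta s+\eta^2v\le R_k^2/(4d^2).
$$

By induction, $B\subseteq\{u:\|u-\mu\|_A\le R_k\}$ after $k$ mistakes. Since $\det A=(1+1/d)^k$, comparing volumes gives $k/(4d)\le d\ln(2/\varepsilon)+k/(8d)$. Thus $k\le8d^2\ln(2/\varepsilon)$.

Finally, predict with the centroid of the set of $u$ with $\|u\|\le2$ and $y\,u\cdot x\ge0$ on all past mistakes. A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume [17]. Each mistake removes such a fraction, and $B$ always survives. This gives the last bound. □

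For example, at $\varepsilon=1/d$ every tuned learner can be forced to make $\Omega(d^2/\ln^8d)$ mistakes, while the centroid learner makes $O(d\ln d)$.

## 5 Conclusion

Against an adversary that sees the state, no online choice of $\eta$, $\gamma$ and the queries lets the full-matrix SOAL update beat the better of the Perceptron and ellipsoid bounds by more than a polylogarithmic factor.

The exact logarithmic factor remains open, as does the case of randomized learners on streams fixed in advance. The theorem also does not cover diagonal updates, projections, replay of stored examples, or updates that subtract from $\Sigma^{-1}$.

## Appendix: Proof of Theorem 1

We first prove four lemmas. Each assumes that all earlier steps were admissible, which then follows by induction.

Within a phase, $c$, $\delta$, $\varphi$ and $\|\cdot\|_*$ are fixed. Define

$$
U=\{u:u_0=1,\ \|w(u)\|_*\le\delta\},\qquad F(u,\lambda)=\|u-\lambda\mu\|_A^2+8\varphi\|u^z\|^2,
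$$

and let $P$ be the minimum of $F$ over $U\times\mathbb R$. It is attained, since $F$ is a nonnegative quadratic and $U$ is a polyhedron.

**Lemma 1.** *If $W_j\le\theta$ and $a$ is a unit vector in block $j$, then $a^\top\Sigma a\ge1/(4\theta)$.*

*Proof.* For each $i$ with $W_i>\theta$, let $a_i+\nu_i$ be the decoy part of the last vector with index $i$. Call these steps exceptional. An index is used only when its weight is at most the current $\theta$, and $\theta$ never decreases. So, for every index, the non-exceptional coefficients $\beta$ sum to at most $\theta-1$.

The vectors $a_i$ are orthonormal and orthogonal to $a$. For any coefficient vector $b$, (5) gives $\|\sum b_i\nu_i\|\le\|b\|/4$. Hence $p=\sum b_i(a_i+\nu_i)$ satisfies $\|p\|\ge3\|b\|/4$ and $|a\cdot p|\le\|p\|/3$.

Let $z$ be the component of $a$ orthogonal to all $a_i+\nu_i$. Then $a\cdot z=\|z\|^2\ge8/9$. The vector $z$ has only decoy coordinates, and the exceptional steps contribute nothing to $z^\top Az$. Therefore

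$$
z^\top Az\le\Big(1+2(\theta-1)+\frac{2n(\theta-1)}{16n}\Big)\|z\|^2\le3\theta\|z\|^2.
$$

By Cauchy–Schwarz, $a^\top\Sigma a\ge(a\cdot z)^2/(z^\top Az)\ge8/(27\theta)\ge1/(4\theta)$. □

**Lemma 2.** *Suppose $\theta\le2\varphi$ and $P\ge288n\varphi\Lambda^2\delta^2$. There is an admissible $g$, with $g\cdot\mu<0$ unless $\mu=0$, such that every response (2) decreases $P$ by at most $144\varphi\Lambda^2\delta^2$.*

*Proof.* Let $(u_*,\lambda_*)$ attain $P$.

*The index.* For every signal vector $w$, the average of $|f_j\cdot w|$ over all $j$ is at most $2L\|w\|_*$. If $w\ne0$, Markov's inequality shows that

$$
|f_j\cdot w|<\tfrac12\Lambda\|w\|_* \tag{7}
$$

fails for at most $4Ln/\Lambda=m/2$ indices. So among the $m+1$ lightest indices there is a $j$ satisfying (7) for each nonzero $w\in\{w(\mu),w(u_*)\}$. Choose a unit vector $a$ in block $j$ orthogonal to both $\mu$ and $u_*$. Its sign is fixed later.

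*The corrections.* We first arrange $g\cdot\mu=0$, in two cases.

(i) Suppose $\|w(\mu)\|_*\ge\delta|\mu_0|$, and take $\nu=0$. If $w(\mu)=0$, then $\mu_0=0$ and we take $h=0$. Otherwise $\tau=f_j\cdot w(\mu)+\Lambda\delta\mu_0$ satisfies $|\tau|<\frac32\Lambda\|w(\mu)\|_*$. By duality, some $h$ of dual norm less than $\frac32\Lambda$ has $h\cdot w(\mu)=-\tau$.

(ii) Otherwise $\bar\mu=\mu/\mu_0$ lies in $U$, so

$$
8\varphi\|u_*^z\|^2\le P\le F(\bar\mu,1/\mu_0)=8\varphi\|\bar\mu^z\|^2.
$$

Thus $\|\bar\mu^z\|\ge\max\{\|u_*^z\|,\,6\sqrt n\Lambda\delta\}$. The number $\tau=f_j\cdot w(\bar\mu)+\Lambda\delta$ satisfies $|\tau|<\frac32\Lambda\delta$. Take $h=0$ and $\nu=-\tau\bar\mu^z/\|\bar\mu^z\|^2$. Then $\|\nu\|<1/(4\sqrt n)$ and $|\nu\cdot u_*^z|<\frac32\Lambda\delta$.

In both cases $g\cdot\mu=0$, the two norm bounds in (5) are strict, and $|g\cdot u_*|<3\Lambda\delta$. If $\mu\ne0$, then in both cases $w(\mu)\ne0$ or $\mu^z\ne0$. A small change of $h$ or $\nu$ then gives $g\cdot\mu<0$, while keeping (5) and

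$$
|s|\le3\Lambda\delta,\qquad\text{where } s=g\cdot(u_*-\lambda_*\mu).
$$

The sign of $a$ affects neither $g\cdot\mu$ nor $s$. Choose it so that $g^\top\Sigma a\ge a^\top\Sigma a$. In particular, $g\neq0$.

*The decrease.* Put $b=8\varphi$ and $v=g^\top\Sigma g$. Lemma 1 gives $a^\top\Sigma a\ge1/b$. By Sherman–Morrison,

$$
g^\top(A+baa^\top)^{-1}g=v-q,\qquad q=\frac{(g^\top\Sigma a)^2}{1/b+a^\top\Sigma a}\ge\frac1{2b}.
$$

Take any $(u,\lambda)\in U\times\mathbb R$ and put $\xi=u-u_*-(\lambda-\lambda_*)\mu$. Since $a\cdot\mu=0$, we have $|a\cdot\xi|\le\|u^z-u_*^z\|$. First-order optimality on the convex set $U\times\mathbb R$ gives

$$
F(u,\lambda)-P\ge\|\xi\|_A^2+b\|u^z-u_*^z\|^2\ge\xi^\top(A+baa^\top)\xi.
$$

Hence $(g\cdot\xi)^2\le(v-q)(F(u,\lambda)-P)$. A second use of Cauchy–Schwarz yields

$$
\big(g\cdot(u-\lambda\mu)\big)^2=(s+g\cdot\xi)^2\le v\Big(\frac{s^2}q+F(u,\lambda)-P\Big).
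$$

Because $\beta\ge0$, the value of $F(u,\lambda)$ after the response is at least

$$
\|u-\lambda\mu-\lambda\alpha\Sigma g\|_A^2+b\|u^z\|^2\ \ge\ F(u,\lambda)-\frac{(g\cdot(u-\lambda\mu))^2}v\ \ge\ P-\frac{s^2}q.
$$

Finally, $s^2/q\le18b\Lambda^2\delta^2=144\varphi\Lambda^2\delta^2$. □

**Lemma 3.** *In a phase of level $l$, line 4 of Algorithm 1 can be carried out so that $P\ge288\cdot2^ln\varphi\Lambda^2\delta^2$.*

*Proof.* Put $r=r_l$. Take $m$ indices of weight at least $\varphi$ from the set $S_l$ of line 2, and call them heavy. The level-$l$ classes with fewer than $m/(2r)$ heavy indices hold fewer than $m/2$ of them in total. A single class has $n/r<m/2$ members. So two classes contain at least $m/(2r)$ heavy indices each. Call these two sets of heavy indices $J_1$ and $J_2$.

*A functional that vanishes on $\mu$.* We define a vector $\bar g_j$ for each heavy $j$, and a number $\chi$.

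- If $l<L$, let $\bar g_j$ be the $\beta$-weighted mean of the vectors with index $j$ presented since $I$ was opened. Their total weight is at least $W_j/2\ge\varphi/2$. Put $\chi=1$.
- If $l=L$, take the weighted mean of all past vectors with index $j$ and one extra vector of weight $1$, namely the basis vector at coordinate $\pi_L(j)$ of $I$. The total weight is $W_j\ge\varphi$. The outer products of all the extra vectors sum to at most $K$ times the identity. Put $\chi=\sqrt K=64L$.

In both cases, convexity gives $\chi^2A\succeq\frac\varphi2\sum_{j\text{ heavy}}\bar g_j\bar g_j^\top$. Let $p_i$ be the mean of $\bar g_j$ over $J_i$. Then

$$
\chi^2A\succeq\frac{\varphi m}{4r}\big(p_1p_1^\top+p_2p_2^\top\big).
$$

Number the two sets so that $|p_1\cdot\mu|\le|p_2\cdot\mu|$. Choose $\zeta\in[-1,1]$ such that $\psi=p_1-\zeta p_2$ satisfies $\psi\cdot\mu=0$. For all $u$ and $\lambda$,

$$
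(\psi\cdot u)^2\le\frac{8\chi^2r}{\varphi m}\|u-\lambda\mu\|_A^2. \tag{8}
$$

Different indices have orthogonal blocks, so $\|p_i^z\|\le|J_i|^{-1/2}+1/(4\sqrt n)\le\frac54|J_i|^{-1/2}$. Hence

$$
\|\psi^z\|^2\le\frac{25r}{2m}. \tag{9}
$$

*The move.* Consider the coordinate of $I$ named by the class of $J_1$. Its pattern entry is $1$ in every vector averaged in $p_1$, and $0$ in every vector averaged in $p_2$. By (6), the corresponding entry of $\psi$ is at least $3/4$. Either keeping this coordinate of $c$ or increasing it as in line 4 therefore gives

$$
|\psi\cdot(1,c,0)|\ge\begin{cases}3\delta r/8,&l<L,\\48L\delta r,&l=L.\end{cases} \tag{10}
$$

*Variation over $U$.* Let $\|w\|_*\le1$ in the norm of the new phase. Suppose first that $l<L$. We split $p_i^s\cdot w$ into three parts and bound their absolute values.

- The pattern entries at levels $k\le l$ lie in groups that are now closed. They contribute at most $\sum_{k\le l}r_k/64\le r/32$.
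- At each level $k>l$, the same group has been open since $I$ was opened. By (3), the averaged pattern has entries at most $n/(Kr_k|J_i|)\le16Lr/(Kr_k)$ there. These levels contribute at most $32L^2r/K=r/128$ in total.
- The norm $\|\cdot\|_*$ only increases within an epoch. So the corrections $h$ contribute at most $\frac32\Lambda\le r/128$.

Thus $|\psi^s\cdot w|\le r/8$.

Now suppose $l=L$. Every past pattern, and every extra vector, contributes at most $\sum_k2r_k\le4r$. Every past norm is at most $128$ times the present one, so each correction contributes at most $192\Lambda\le r$. Thus $|\psi^s\cdot w|\le10r$.

In both cases, (10) shows that $|\psi\cdot u|+\|\psi^z\|\,\|u^z\|\ge\chi\delta r/4$ for every $u\in U$. By (8), (9) and Cauchy–Schwarz,

$$
\Big(\frac{\chi\delta r}4\Big)^2\le\Big(\frac{8\chi^2r}{\varphi m}+\frac{25r}{16\varphi m}\Big)F(u,\lambda)\le\frac{10\chi^2r}{\varphi m}F(u,\lambda).
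$$

Therefore $P\ge\varphi m\delta^2r/160=2^ln\varphi\delta^2M/(1280L)$. The claim follows because $M\ge2^{31}L^5\ge288\cdot1280\,L\Lambda^2$. □

**Lemma 4.** *Until an epoch has had $N_0$ steps, Algorithm 1 always finds a ripe level and the fresh groups it needs.*

*Proof.* Suppose a phase of level $l$ ends because $\theta>2\varphi$. At its start, at least $n-2m(L-l)-m$ indices had weight at most $\varphi$. At its end, at most $m$ indices have weight at most $2\varphi$. So at least $n-2m(L-l+1)\ge3n/4$ weights doubled during the phase.

This has two consequences. The phase had at least $n/2$ steps, since a step changes only one weight. Also, every level below $l$ is now ripe, since its group was opened at the start of the phase.

Say that level $l$ is *called* when line 1 or line 6 selects it. Count a failure to find a ripe level as a call of level $L$. We claim that, within an epoch, consecutive calls of level at least $l$ are at least $2^{l-2}n$ steps apart.

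For $l=1$, this holds because every completed phase has at least $n/2$ steps. Let $l>1$, and consider two consecutive calls of level at least $l$. If the phase begun by the first runs to its full length, the claim holds. Otherwise level $l-1$ is ripe at its end, and stays ripe until the next call of level at least $l-1$. That call has level exactly $l-1$, because line 6 takes the least ripe level. It splits the interval into two parts, each of at least $2^{l-3}n$ steps by induction. This proves the claim.

The case $l=L$ shows that a ripe level is always found during the epoch. For $l<L$, there are at most $N_0/(2^{l-2}n)=2^{L-l}$ calls of level at least $l$. Each opens one level-$l$ group, and there are $2^{L-l}$ such groups. □

*Proof of Theorem 1.* Take the largest $L$ with $4n+1\le D$. For $D_0$ large enough, $L\ge2$. By Bertrand's postulate, $M=O(L^5)$, and increasing $L$ by one multiplies $n$ by at most a constant. Hence $n=\Omega(D)$ and $L\le\log_2D$. Run Algorithm 1 with

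$$
E=\lfloor\ln(1/\varepsilon)/\ln n\rfloor\ge1.
$$

*Every step can be made.* A phase of level $l$ starts with $P\ge288\cdot2^ln\varphi\Lambda^2\delta^2$ by Lemma 3. Its at most $2^ln$ steps each lose at most $144\varphi\Lambda^2\delta^2$. So $P\ge288n\varphi\Lambda^2\delta^2$ throughout, and Lemma 2 applies at every step. By Lemma 4, the adversary never gets stuck. The learner thus errs in every round until it has queried $EN_0$ labels.

*The stream has margin $\varepsilon$.* In an epoch of scale $\delta$, each group receives at most one move. The total $\ell_1$ movement of $c$ in that epoch is therefore at most $129L\delta r_L\le\delta n/16$. Consequently $\|c\|_1\le1/8$ at all times, and the movement in all later epochs totals at most $\delta/8$.

Fix a vector $g$ presented at scale $\delta$ with provisional target $(1,c,0)$. Let $c'$ be the last value of $c$ in the same epoch. The vector $c'-c$ is nonnegative. It vanishes on the level-$L$ group and on the groups that were closed when $g$ was presented. On any other level-$l$ group, it has $\ell_1$ norm at most $\delta r_l$. So $\|c'-c\|_*\le\delta/2$ in the norm of that step, and (4) and (5) give

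$$
g\cdot(1,c',0)\ge0-\tfrac34\Lambda\delta+\Lambda\delta=\Lambda\delta/4.
$$

Let $u$ be the last provisional target of the whole run. Since $\|g^s\|_\infty\le2$ by (6), we get $g\cdot u\ge(\Lambda-1)\delta/4$. Moreover, $\|u\|\le2$ and

$$
\|g\|\le|g_0|+\|g^s\|+\|g^z\|\le1+(\sqrt L+1)+2.
$$

Since $(\Lambda-1)/4\ge2(\sqrt L+4)$, it follows that

$$
\frac{g\cdot u}{\|g\|\,\|u\|}\ge\delta\ge n^{-E}\ge\varepsilon.
$$

This argument also covers a run in which the learner stops querying and one example repeats forever.

*The count.* We have $N_0=n^2/(4MK)=\Omega(D^2/\ln^7D)$ and $E\ge\ln(1/\varepsilon)/(2\ln D)$. Also $D^2\ln(1/\varepsilon)\ge\Xi/2$, whether $D=d$ or $D=1/\varepsilon$. Therefore $EN_0=\Omega(\Xi/\ln^8D)$. □
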